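\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Chat}{\widehat{\mathcal{C}}}
\newcommand{\Gap}{\mathrm{CvgGap}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Short Proof of Class-specific Coverage with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit Class-specific Conformal Prediction (BCCP), due to Wang and Qiao, learns prediction sets online when the only feedback is whether one guessed label was right. Its main theorem bounds the coverage gap of every class with high probability. The original proof optimizes a Chernoff bound, relaxes the resulting tail function, and then inverts it. We give a short, self-contained proof with none of these steps. The estimation error is normalized by the deviation term in the statement itself. One summand of that term then controls the range of the increments, the other controls their variance, and a geometric series and Markov's inequality finish the argument. The proof keeps the leading constant and halves the lower-order one. We also show that the printed statement needs an absolute value on the final threshold.
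\end{abstract}

\section{Introduction}\label{sec:intro}
In applications such as diagnosis, a classifier that reports several plausible labels can be safer than one that commits to a single label. The reported set is useful only if it contains the truth at a known rate, ideally within every class. This is hard to arrange when the learner may test one label per instance and is told only whether the test succeeded.

Conformal Prediction \citep{vovk2005} provides coverage when labels are observed. For instance, \citet{sadinle2019} treat class-specific coverage, and \citet{gibbs2021} obtain long-run coverage online by telescoping a gradient update. \citet{wang2024} carry this update over to bandit feedback through importance weighting. Their Theorem~3.2, the coverage guarantee for BCCP, is the subject of this article. We do not revisit their separate results on the regret of the check loss.

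Later work on partial feedback considers (1) intermittent labels \citep{zhao2024}, (2) out-of-distribution classes, with a recall bound in expectation \citep{wang2025}, (3) adversarial semi-bandit feedback \citep{yang2026}, and (4) adaptive logging, with a high-probability bound up to unspecified constants \citep{qiao2026}. These results concern other algorithms, and the only written proof of the BCCP guarantee that we know is the original one. It could be abbreviated by quoting the inequality of \citet{freedman1975}, but that inequality contains the whole difficulty. The variant of \citet{beygelzimer2011} has a brief proof, but its leading constant $2\sqrt{e-2}$ exceeds the required $\sqrt2$.

Our contributions are the following: (1) we prove the guarantee from first principles, with no free parameter, no tail function and no equation to solve; (2) the same lines give a two-sided bound in which the constant $2/3$ becomes $1/3$; (3) we settle two points about how the original statement must be read, with a counterexample for each. The ingredients are classical. The decomposition of the coverage gap is that of \citet{wang2024}, and the exponential moment estimate is Bernstein's. What we add is a normalization that removes the remaining calculations.

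Section~\ref{sec:review} recalls the algorithm and the existing argument. Section~\ref{sec:method} presents the normalization and the results, and Section~\ref{sec:conclusion} concludes. The counterexamples are in Appendix~\ref{app:statement} and the proofs in Appendix~\ref{app:proofs}; the latter does not depend on the former.

\section{Preliminary}\label{sec:review}
This section fixes the notation and describes the proof to be simplified.

\subsection{Conformal Prediction with Bandit Feedback}\label{sec:bccp}
Let $\Y$ be a finite label set, $\alpha\in[0,1]$ the target non-coverage rate, and $\eta_2>0$ a learning rate. BCCP starts from thresholds $\tau_k^0=0$, $k\in\Y$. In round $t\in[T]$, a query $\bm X_t$ arrives with a hidden label $Y_t$, and the learner takes three steps.
\begin{enumerate}
\item Using its current score function $s^{t-1}$, it reports
$\Chat^{t-1}(\bm X_t)=\{k: s^{t-1}(\bm X_t,k)\ge\tau_k^{t-1}\}$.
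\item It pulls an arm $A_t\sim\pi_t(\cdot\mid\bm X_t)$, observes $\ind\{A_t=Y_t\}$, and forms the importance weights \citep[cf.][]{kakade2008}
\[
\Delta_{t,k}=\frac{\ind\{A_t=Y_t=k\}}{\pi_t(k\mid\bm X_t)}.
\]
\item It updates the score function and sets
\begin{equation}\label{eq:update}
\tau_k^t=\tau_k^{t-1}+\eta_2\Delta_{t,k}\bigl(\alpha-\ind\{k\notin\Chat^{t-1}(\bm X_t)\}\bigr).
\end{equation}
\end{enumerate}

Let $\F_t$ be the $\sigma$-field of the whole history through round $t$, including labels and arms. Let $\G_t$ extend $\F_{t-1}$ by everything in round $t$ that precedes the pull, namely $(\bm X_t,Y_t)$, the prediction set and $\pi_t(\cdot\mid\bm X_t)$. Drawing the arm from the policy means that
\begin{equation}\label{eq:policy}
\PP(A_t=k\mid\G_t)=\pi_t(k\mid\bm X_t).
\end{equation}
We use only \eqref{eq:update} and \eqref{eq:policy}. Thus the scores may be trained in any way, and the data need not be i.i.d.

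For a class with $T_k:=\sum_{t=1}^T\ind\{Y_t=k\}>0$, the empirical non-coverage and the coverage gap are
\[
\Err_k:=\frac1{T_k}\sum_{t=1}^T\ind\{Y_t=k\}\,\ind\{Y_t\notin\Chat^{t-1}(\bm X_t)\},
\qquad \Gap_k:=|\alpha-\Err_k|.
\]

\subsection{The Existing Route to Coverage}\label{sec:existing}
\citet{wang2024} observe that $\tau_k^T/\eta_2-T_k(\alpha-\Err_k)$ is a sum of martingale differences. Following the pattern of \citet{bennett1962} and \citet{freedman1975}, they then (1) bound its moment generating function at every positive argument; (2) minimize the Chernoff bound, which produces the function $(1+u)\log(1+u)-u$; (3) invoke a calculus inequality to replace this function by $u^2/(2+2u/3)$; (4) solve a quadratic equation for the deviation; and (5) split the square root in the solution.

\section{Towards a Direct Coverage Bound}\label{sec:method}
We keep the martingale, carry out step (1) at a single scale, and omit steps (2)--(5).

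\subsection{Normalizing by the Target}
The deviation to be established has the form
\[
\zeta=\frac{2L}{3c}+\sqrt{2LB},
\]
where $1/c$ bounds the increments, $B$ bounds their total conditional variance, and each tail may have probability $e^{-L}$. Let $\theta$ be the fraction of $\zeta$ contributed by the square root, and rescale the increments so that $\zeta$ becomes $2L$. The first summand of $\zeta$ now says that each increment has size at most $3(1-\theta)$. The second says that the total variance is at most $2L\theta^2$.

From its quadratic term on, the exponential series of an increment is therefore dominated by a geometric series with ratio $1-\theta$. This costs a factor $1/\theta$, which the factor $\theta^2$ in the variance more than repays. The exponential moment of the sum is at most $e^{\theta L}\le e^L$, so the sum exceeds $2L$ with probability at most $e^{-L}$.

\subsection{The Coverage Guarantee}
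The theorem below is the outcome of this calculation.

\begin{theorem}\label{thm:cvg}
Suppose that there are constants $c_k>0$ and $b_k^t$ such that, almost surely, for all $t\in[T]$ and $k\in\Y$,
\[
\pi_t(k\mid\bm X_t)\ge c_k
\qquad\text{and}\qquad
\E\biggl[\frac{\ind\{Y_t=k\}}{\pi_t(k\mid\bm X_t)}\Bigm|\F_{t-1}\biggr]\le b_k^t .
\]
For $\delta\in(0,1)$, put
\[
L=\log\frac{2|\Y|}{\delta},\qquad
\zeta_k=\frac{2L}{3c_k}+\sqrt{2L\sum_{t=1}^Tb_k^t}.
\]
Then, with probability at least $1-\delta$, every class with $T_k>0$ satisfies
\begin{equation}\label{eq:twosided}
\biggl|\frac{\tau_k^T}{\eta_2}-T_k(\alpha-\Err_k)\biggr|\le\zeta_k-\frac{L}{3c_k},
\end{equation}
and consequently
\begin{equation}\label{eq:gap}
\Gap_k\le\frac{|\tau_k^T|}{\eta_2T_k}+\frac{\zeta_k}{T_k}.
\end{equation}
\end{theorem}

Our $\zeta_k$ is the quantity $\zeta_k(T,\delta/|\Y|)$ of \citet{wang2024}, and \eqref{eq:gap} is their Theorem~3.2. Two points about its reading deserve mention. First, their statement prints $\tau_k^T$ without the absolute value. The last display of their proof yields \eqref{eq:gap}, and the signed version is false in general. Second, they assume that the conditional expectation equals $b_k^t$, and their proof takes $b_k^t$ outside an expectation, thereby treating it as a constant. The statement is false if arbitrary random $b_k^t$ are inserted in $\zeta_k$. Appendix~\ref{app:statement} verifies both failures.

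Of course, \eqref{eq:gap} is the printed inequality whenever $\tau_k^T\ge0$. For non-negative scores, such as the softmax score, the spare term in \eqref{eq:twosided} can also pay for a negative threshold.

\begin{corollary}\label{cor:signed}
On the event in Theorem~\ref{thm:cvg}, the following hold. (1) If the scores are non-negative and $L\ge6(1-\alpha)$, then \eqref{eq:gap} remains true with $\tau_k^T$ in place of $|\tau_k^T|$. (2) If the scores lie in $[0,1]$, then $\Gap_k\le(1/\eta_2+1/c_k+\zeta_k)/T_k$.
\end{corollary}

The condition in part (1) is met, for example, with ten or more classes and $\alpha=\delta=0.05$. Since one may always take $b_k^t=1/c_k$, part (2) gives the rate $\mathcal{O}(T^{-1/2})$ when $c_k$ is fixed, $\eta_2$ is of order $T^{-1/2}$, and $T_k$ is of order $T$.

The closest argument in the concentration literature is the deviation form of Bernstein's inequality for independent sums (\citealp{birge1998}; \citealp[Theorem~2.10]{boucheron2013}). A brief recent rendering is in \citet[Lemma~6]{chen2026}, and \citet{howard2020} survey the martingale versions. The estimate $n!\ge2\cdot3^{n-2}$ is standard in this literature, and our scale $2L/\zeta$ is numerically equal to the optimal multiplier used there. Relative to an adaptation of that argument, our saving is therefore in the algebra only: the multiplier is read off the statement, and the single ratio $\theta$ verifies it. We claim no new concentration inequality.

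\section{Conclusion}\label{sec:conclusion}
The coverage guarantee of BCCP follows from a telescoping sum, a geometric series and Markov's inequality. Measuring the error in units of the target deviation removes the optimization and inversion in the original proof, and it slightly sharpens the result. The argument uses only the mean, variance and range of $\Delta_{t,k}$, so it may also be convenient for other unbiased estimators of the label indicator.

\section*{Impact Statements}
This article changes the analysis of an existing method and leaves the method as it is. Anyone who evaluates the bound numerically should use the absolute value of the threshold and fix the constants $b_k^t$ in advance.

\appendix

\section{Discussion of the Statement}\label{app:statement}
The two examples below justify our reading of the original theorem. In both, $\Y=\{1,2\}$, the data are i.i.d., and $\alpha,\delta\in(0,1)$ are arbitrary.

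\paragraph{The absolute value is needed.}
Take uniform labels, the uniform policy, scores identically $-1$, and $\eta_2=1/(2T)$. Then $c_k=1/2$ and $b_k^t=1$. A threshold moves by at most $1/T$ per round, so $\tau_k^{t-1}>-1$ for $t\le T$ and every prediction set is empty. Hence $\tau_k^T\le0$, and a class with $T_k\ge T/2$ has $\Gap_k=1-\alpha$. For this class the signed bound is at most $2\zeta_k/T=\mathcal{O}(T^{-1/2})$. It therefore fails with probability one for large $T$.

\paragraph{The $b_k^t$ cannot be arbitrary random variables.}
Let $N_u$ be the sum of the first $u$ terms of an i.i.d.\ Poisson$(1)$ sequence. By the law of the iterated logarithm, $\limsup_u(u-N_u)/\sqrt u=\infty$ almost surely. So there is an integer $U$ such that, with probability greater than $\delta$, some $u\in[U]$ satisfies
\begin{equation}\label{eq:cross}
\alpha(u-N_u-1)>\tfrac23L+\sqrt{2L(u+1)}.
\end{equation}
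For an integer $m>U$, take $T=mU$, $Y_t\equiv1$, scores identically $1$, $\eta_2=1/(mT)$ and $c_1=c_2=1/m$. Then $\tau_1^t\in[0,1]$ throughout, and class $1$ is always covered.

The policy initially pulls arm $1$ with probability $1/m$. After each round $um$, it tests \eqref{eq:cross} with $N_u$ replaced by the number $H_u$ of correct pulls so far. After the first success, it pulls arm $1$ with probability $1-1/m$ in all remaining rounds. Since Binomial$(m,1/m)$ converges to Poisson$(1)$, a success occurs with probability greater than $\delta$ when $m$ is large. If the first success is at $u$, then $T/(m-1)\le m$ gives
\[
T\cdot\Gap_1-\frac{|\tau_1^T|}{\eta_2}=\alpha\sum_{t=1}^T(1-\Delta_{t,1})\ge\alpha m(u-H_u-1),
\]
while the realized conditional expectations $b_1^t=1/\pi_t(1\mid\bm X_t)$ sum to at most $m^2(u+1)$. By \eqref{eq:cross}, the displayed quantity exceeds the resulting $\zeta_1$. Thus \eqref{eq:gap} fails with probability greater than $\delta$.

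\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cvg}]
Fix $k$ and write $c=c_k$, $\zeta=\zeta_k$ and $B=\sum_tb_k^t$. We may assume $B>0$, since otherwise $T_k=0$ almost surely. Put
\[
I_t=\ind\{Y_t=k\},\qquad
g_t=\alpha-\ind\{k\notin\Chat^{t-1}(\bm X_t)\},\qquad
x_t=\frac{2L}{\zeta}(\Delta_{t,k}-I_t)g_t,\qquad
\theta=\frac{\sqrt{2LB}}{\zeta}\in(0,1).
\]
Summing \eqref{eq:update} gives $\tau_k^T/\eta_2=\sum_t\Delta_{t,k}g_t$, and by definition $T_k(\alpha-\Err_k)=\sum_tI_tg_t$. So the left side of \eqref{eq:twosided} equals $\frac{\zeta}{2L}\bigl|\sum_tx_t\bigr|$.

Given $\G_t$, both $I_t$ and $g_t\in[-1,1]$ are fixed. By \eqref{eq:policy}, $\Delta_{t,k}$ is then $I_t/p$ times a Bernoulli$(p)$ variable, where $p=\pi_t(k\mid\bm X_t)$. It has mean $I_t$ and variance at most $I_t/p$, and $|\Delta_{t,k}-I_t|\le1/c$. Therefore
\[
\E[x_t\mid\F_{t-1}]=0,\qquad
|x_t|\le\frac{2L}{c\zeta}=3(1-\theta),\qquad
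\E[x_t^2\mid\F_{t-1}]\le\frac{4L^2b_k^t}{\zeta^2}=2L\theta^2\,\frac{b_k^t}{B}.
\]
Expand the exponential and use $n!\ge2\cdot3^{n-2}$ for $n\ge2$. For either sign,
\[
\E[e^{\pm x_t}\mid\F_{t-1}]
\le1+\frac{\E[x_t^2\mid\F_{t-1}]}{2}\sum_{n\ge2}(1-\theta)^{n-2}
\le1+\theta L\,\frac{b_k^t}{B}
\le e^{\theta Lb_k^t/B}.
\]
Conditioning successively on $\F_{T-1},\dots,\F_0$ yields $\E\exp(\pm\sum_tx_t)\le e^{\theta L}$. By Markov's inequality,
\[
\PP\Bigl(\Bigl|\sum_{t}x_t\Bigr|>(1+\theta)L\Bigr)\le2e^{-L}=\frac{\delta}{|\Y|}.
\]
Outside this event, the left side of \eqref{eq:twosided} is at most $(1+\theta)\zeta/2=\zeta-L/(3c)$. A union bound over $k$ proves \eqref{eq:twosided}, and the triangle inequality gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signed}]
(1) With non-negative scores, a threshold can decrease only when it is positive, and then by at most $\eta_2(1-\alpha)/c_k$. Hence $\tau_k^T\ge-\eta_2(1-\alpha)/c_k$, so
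\[
\frac{|\tau_k^T|}{\eta_2}\le\frac{\tau_k^T}{\eta_2}+\frac{2(1-\alpha)}{c_k}\le\frac{\tau_k^T}{\eta_2}+\frac{L}{3c_k}.
\]
The claim now follows from \eqref{eq:twosided}.

(2) With scores at most $1$, a threshold can increase only when it is at most $1$, and then by at most $\eta_2\alpha/c_k$. Together with the lower bound on $\tau_k^T$ above, this gives $|\tau_k^T|\le1+\eta_2/c_k$. Substitute this into \eqref{eq:gap}.
\end{proof}

\end{document}
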